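\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs,cite}
\usepackage{algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\tool}{\texttt{Sweep-SAM}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\RT}{\mathcal{R}_T}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\head}[1]{\smallskip\noindent\textbf{#1}\hspace{0.3em}}

\begin{document}
\title{Sparse Layer Sharpness-Aware Minimization\\ at the Minimax Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Sparse-Layer SAM (SL-SAM) evaluates both gradients of sharpness-aware minimization on a random subset of layers. Its main theorem states an $\cO(T^{-1/4})$ rate for the average $\ell_1$ gradient norm under coordinate-wise smoothness and variance bounds. Variance reduction with dense gradients gives $\cO(T^{-1/3})$ under the same assumptions. We show that the minimax rate under these assumptions is $\Theta(\Sigma^*\sqrt{\ln T/T})$, where $\Sigma^*$ is an explicit function of the noise levels and the layer budget. The upper bound is attained by \tool, which keeps the layer sampling and the two sparse gradients of SL-SAM, lets the perturbation radius decay, and replaces AdamW by a coordinate-wise rule based on sequential tests. The lower bound holds for every randomized method and every adaptive choice of layers. Smoothness and the initial gap enter only a term of order $\sqrt{\ln T}/T$. The smoothness assumption of SL-SAM forces the objective to be separable, so we prove the upper bound under a weaker assumption that covers all smooth objectives. There the usual $T^{-1/4}$ term is governed by the coupling between coordinates. We also show that SL-SAM can stall at a fixed radius, and that its prescribed tuning cannot beat $T^{-1/4}$.
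\end{abstract}

\section{Introduction}
\IEEEPARstart{F}{lat} minima are often associated with good test performance, and Sharpness-Aware Minimization (SAM) \cite{foret} looks for them by taking each descent gradient at a perturbed point. This requires two backward passes per iteration. Cheng et al.\ \cite{cheng} reduce the cost with SL-SAM, in which a bandit selects about $s$ of the $N$ layers and both passes are restricted to them. For a model with $d$ parameters, their main theorem states that
\begin{equation}\label{eq:old}
\RT:=\frac1T\sum_{t=1}^T\E\|\nabla f(x_t)\|_1=\cO\Big(\frac{\sqrt d}{T^{1/4}}+\sqrt{\frac dT}\Big).
\end{equation}
It assumes that coordinate $i$ of the stochastic gradient has variance at most $\sigma_i^2$, and that
\begin{equation}\label{eq:cs}
|\nabla_i f(x,\xi)-\nabla_i f(y,\xi)|\le L|x_i-y_i|\qquad\text{for all }i,x,y,\xi.
\end{equation}

The bound \eqref{eq:old} does not display the price of freezing layers. Its exponent is also not the best available, since variance reduction reaches $T^{-1/3}$ when sample gradients are Lipschitz \cite{jiang}. That exponent is optimal for general high-dimensional problems in the Euclidean setting \cite{arjevani}, but the hard instances there do not satisfy \eqref{eq:cs}. This paper answers the following question:
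\begin{center}
\textit{How fast can a layer-sparse method converge under the assumptions of SL-SAM?}
\end{center}

We improve \eqref{eq:old} in the same metric and with the same gradient evaluations per iteration, using a different base optimizer. Table~\ref{tab} gives an overview. The paper contributes the following.
\begin{itemize}
\item \textbf{A Faster Rate:} If every layer is sampled with probability at least $p_{\min}$ and the radius decays fast enough, \tool\ satisfies
\[
\RT=\cO\Big(\|\sigma\|_1\sqrt{\frac{\Lambda}{p_{\min}T}}+\frac{\sqrt{dL\Delta\Lambda}}{p_{\min}T}\Big),\qquad \Lambda=\ln(3NT),
\]
where $\Delta$ bounds the initial gap. Both exponents of $T$ in \eqref{eq:old} are doubled. The sampler may be any adaptive rule, including the bandit of \cite{cheng}.
\item \textbf{A Matching Lower Bound:} With suitable sampling probabilities, the leading term is optimal up to an absolute constant. This includes its logarithm and its dependence on the noise and on $s$.
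\item \textbf{Weaker Assumptions:} Condition \eqref{eq:cs} makes $\nabla_if$ a function of $x_i$ alone. Our theorem allows coupled coordinates and bounds the cost of the coupling. It also covers single-step SAM with arbitrarily stale perturbations.
\item \textbf{Limits of SL-SAM:} At a fixed radius, \eqref{eq:old} does not hold. At any radius, the tuning of \cite{cheng} has worst-case rate $\Omega(T^{-1/4})$.
\end{itemize}

\begin{table}[t]
\centering
\renewcommand{\arraystretch}{1.3}
\caption{Leading terms under the assumptions of \cite{cheng}. For equally noisy layers, $\Sigma^*=\|\sigma\|_1\sqrt{N/s}$.}
\label{tab}
\begin{tabular}{lcc}
\toprule
Result & Layer-sparse & $\RT$\\
\midrule
SL-SAM, as stated in \cite{cheng} & yes & $\cO(\sqrt d\,T^{-1/4})$\\
AdamW \cite{li} & no & $\cO(\sqrt d\,(\|\sigma\|_2^2L\Delta/T)^{1/4})$\\
SignSGD \cite{tao} & no & $\cO((\|\sigma\|_1^2dL\Delta/T)^{1/4})$\\
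Sign descent with variance reduction \cite{jiang} & no & $\cO(\sqrt d\,T^{-1/3})$\\
\midrule
\tool\ (Corollary~\ref{cor:main}) & yes & $\cO(\Sigma^*\sqrt{\ln T/T})$\\
Every method (Theorem~\ref{thm:lower}) & yes & $\Omega(\Sigma^*\sqrt{\ln T/T})$\\
\bottomrule
\end{tabular}
\end{table}

\section{Related Work}
\subsection{Sharpness-Aware Minimization and $\ell_1$ Rates}
Nonconvex rates for SAM appear in \cite{andriushchenko}, and for SAM with an adaptive base optimizer in \cite{sun}. Si and Yun \cite{si} show that a normalized perturbation of constant radius can prevent convergence. Our stalling example is a layer-wise instance of their observation. SL-SAM takes its bandit from \cite{liu} and bases its proof on the AdamW analysis of Li, Dong and Lin \cite{li}. Tao, Yu and Zhang \cite{tao} prove matching $T^{-1/4}$ bounds for SignSGD with a constant step. Their lower bound uses separable objectives, but it concerns that algorithm only. The exponent $1/3$ of Jiang et al.\ \cite{jiang} is the best published one we know of for $\RT$ in our setting.

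\subsection{Search in One Dimension}
Two lines of work are closest to ours. Chewi, Bubeck and Salim \cite{chewi} find an $\varepsilon$-stationary point of a nonconvex univariate function with $\Theta(1/\varepsilon)$ exact derivatives, by random search followed by bisection. Zhou and Suzuki \cite{zhou} treat higher-order smoothness. We borrow from \cite{chewi} the use of random positions to expose hidden increases of the objective.

For noisy convex problems, Vakili, Salgia and Zhao \cite{vakili} drive a random walk on an interval tree by sequential sign tests, and \cite{salgia} uses this routine for coordinate minimization. Yu, Banerjee and Ritov \cite{yu} combine sequential tests with bisection for root finding under a growth condition. In our setting the derivative is noisy and biased, it can change sign any number of times on an unbounded domain, and its magnitude is charged at every query.

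Several other ingredients are classical. Reducing the step after a sign change goes back to Kesten \cite{kesten} and Rprop \cite{rprop}. Backtracking to repair wrong answers comes from noisy binary search \cite{feige,karp}. Spreading effort over many run lengths is the idea of universal restart schedules \cite{luby}. The logarithm in our lower bound comes from noisy binary search, as it does for convex stationarity in \cite{foster}. We adapt that argument to \eqref{eq:cs}, to two queries per sample and to adaptive layer budgets.

\section{Methodology}
We first recall SL-SAM and explain what limits its rate. We then describe \tool\ and state its guarantee.

\subsection{Preliminary: Sparse-Layer SAM}
Let $f(x)=\E_\xi f(x,\xi)$ be continuously differentiable on $\R^d$, and let $\Delta>0$ satisfy $f(x_1)-\inf f\le\Delta$. The coordinates are partitioned into layers $\cI_1,\dots,\cI_N$ of sizes $d_1,\dots,d_N$. A subscript $(l)$ denotes restriction to $\cI_l$.

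Iteration $t$ draws an active set $S_t$, which contains layer $l$ with probability $p_{t,l}$ given the past. It then draws a fresh sample $\xi_t$ and computes, for $l\in S_t$,
\begin{equation}\label{eq:sam}
r_{t,(l)}=\nabla_{(l)}f(x_t,\xi_t),\qquad
\epsilon_{t,(l)}=\rho_t\frac{r_{t,(l)}}{\|r_{t,(l)}\|_2},\qquad
g_{t,(l)}=\nabla_{(l)}f(x_t+\epsilon_t,\xi_t).
\end{equation}
Here $\epsilon_{t,(l)}=0$ if $l\notin S_t$ or $r_{t,(l)}=0$, and the radii $\rho_t\ge0$ are deterministic. SL-SAM takes $\rho_t=\rho$ and updates each active coordinate by
\begin{equation}\label{eq:adamw}
x_{t+1,i}=(1-\eta\lambda)x_{t,i}-\eta\,m_{t,i}/\sqrt{v_{t,i}+\varepsilon_0},
\end{equation}
where $m_{t,i}$ and $v_{t,i}$ are exponential averages of $g_{t,i}$ and $g_{t,i}^2$ started at zero. Its bandit updates $p_t$ from the norms $\|r_{t,(l)}\|_2$ and keeps $p_{t,l}\ge p_{\min}$.

\subsection{Motivation}
A coordinate needs long steps to cross a shallow slope and short steps to settle in a noisy well. Using one step size for both tasks leads to the rate $T^{-1/4}$. A rule that switches between them faces two difficulties.
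\begin{enumerate}
\item \textbf{Deciding when to turn.} An increase of the objective may be wide and shallow, or narrow and steep. Detecting the first needs many samples at one point, and detecting the second needs many points. We therefore randomize both the position and the minimum duration of each test.
\item \textbf{Recovering from a wrong turn.} Making every test correct with high probability is too expensive under a variance bound. We allow mistakes, store the turning points, and test them again before passing them.
\end{enumerate}
The analysis rests on the following principle.
\begin{center}
\fbox{\parbox{0.85\linewidth}{\centering\itshape Uphill motion is paid for by the turns it causes. Downhill motion either lowers the objective or retraces earlier uphill motion.}}
\end{center}

\subsection{\tool\ Algorithm}
The method is given in Algorithm~\ref{alg:main}. Each iteration has three steps.

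\head{Step 1: Layer Sampling.} Any sampler may be used, provided that $p_{t,l}\ge q_l$ for fixed floors $q_l>0$. The layers need not be sampled independently.

\head{Step 2: Sparse SAM Gradient.} We compute \eqref{eq:sam} and add $g_{t,(l)}$ to a buffer with weight $q_l/p_{t,l}$. A \emph{round} of layer $l$ ends when the weights total one, with the last weight truncated if necessary.

\head{Step 3: Coordinate Update.} At the end of a round, each coordinate of the layer passes its buffer entry to its own copy of Algorithm~\ref{alg:sweep}. The coordinate then moves to the next point queried by that copy. The routine draws a \emph{patience} $\theta\in\{1,\dots,m\}$ with tail $G(\tau)=\Prob(\theta\ge\tau)$ given by
\begin{equation}\label{eq:G}
G(1)=1,\qquad G(\tau)=\max\Big\{\frac1{\tau\Lambda},\frac1{\sqrt{\tau m}}\Big\}\quad(2\le\tau\le m),\qquad \Lambda=\ln(3NT).
\end{equation}

\begin{algorithm}[t]
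\caption{\tool}\label{alg:main}
\begin{algorithmic}[1]
\REQUIRE $x_1$, horizon $T$, phase length $n\le T$, floors $q_l$, radii $\rho_t$, parameters $\alpha_l,m_l,B_i$.
\STATE Split $1,\dots,T$ into $\lfloor T/n\rfloor$ consecutive phases with lengths in $[n,2n)$;
\FOR{$t=1,\dots,T$}
\IF{$t$ opens a phase}
\STATE For all $l$ and $i\in\cI_l$, start a new copy of Sweep$(x_{t,i},\alpha_l,B_i,m_l)$, and set $\kappa_l=0$, $\bar g_i=0$;
\ENDIF
\STATE Draw $S_t$ and $\xi_t$, compute \eqref{eq:sam}, and set $x_{t+1}=x_t$;
\FOR{$l\in S_t$}
\STATE $w=\min\{q_l/p_{t,l},\,1-\kappa_l\}$; \quad $\bar g_{(l)}\leftarrow\bar g_{(l)}+w\,g_{t,(l)}$; \quad $\kappa_l\leftarrow\kappa_l+w$;
\IF{$\kappa_l=1$}
\STATE For $i\in\cI_l$, answer the pending query of copy $i$ with $\bar g_i$, and let $x_{t+1,i}$ be its next query;
\STATE $\kappa_l\leftarrow0$; \quad $\bar g_{(l)}\leftarrow0$;
\ENDIF
\ENDFOR
\STATE Choose $p_{t+1}$ by any rule with $p_{t+1,l}\ge q_l$;
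\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[t]
\caption{Sweep$(z,\alpha,B,m)$}\label{alg:sweep}
\begin{algorithmic}[1]
\STATE Query $z$ once and discard the answer; start with an empty stack;
\LOOP
\STATE Let $(a_1,\dots,a_k)$ be the stack, and set the direction $\omega=(-1)^k$;
\IF{$k\ge2$ and $|a_{k-1}-z|\le\alpha2^{-k}$}
\STATE (\emph{check}) $u=a_{k-1}$;
\ELSE
\STATE (\emph{probe}) Draw $U\sim\mathrm{Unif}[0,1]$ and $\theta$ from \eqref{eq:G} independently, and set $u=z+\omega\alpha2^{-k}U$;
\ENDIF
\STATE Query $u$ repeatedly, and let $A(\tau)$ be $\omega$ times the sum of the first $\tau$ answers. Stop at the first $\tau$ for which one of the following applies:
\STATE \quad(\emph{reversal}) $A(\tau)\ge B$: push $u$ and set $z\leftarrow u$;
\STATE \quad(\emph{release}) this is a check and $A(\tau)\le-B$: pop two entries and set $z\leftarrow u$;
\STATE \quad(\emph{advance}) this is a probe, $\tau\ge\theta$ and $A(\tau)<B\sqrt{\tau/m}$: set $z\leftarrow z+\omega\alpha2^{-k}$;
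\ENDLOOP
\end{algorithmic}
\end{algorithm}

We call one pass through the loop of Algorithm~\ref{alg:sweep} a \emph{test}, and we call $k$ its \emph{depth}. A probe stops by $\tau=m$, so the three outcomes are mutually exclusive.

\head{Comparison with Prior Works:} The gradient evaluations are those of SL-SAM, and inactive layers do not move. Every search point is an iterate $x_t$, so all exploration is charged to $\RT$. This is stronger than a guarantee for one returned point, as in \cite{chewi,foster}. The method uses neither the gradient differences of \cite{jiang} nor the bounded search interval of \cite{vakili}.

\subsection{Theoretical Analysis}
\begin{assumption}[Smoothness with Coupling $K$]\label{as:smooth}
There are $L_1,\dots,L_d,K\ge0$ with the following property. For every $y\in\R^d$ there are $L_i$-Lipschitz functions $h_i:\R\to\R$, which may depend on $y$, such that
\[
\sum_{i=1}^d|\nabla_if(x)-h_i(x_i)|\le K\|x-y\|_\infty\qquad\text{for all }x.
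\]
\end{assumption}

\begin{assumption}[Coordinate-wise Variance]\label{as:noise}
There are $\sigma_i>0$ such that $\E\nabla_if(x,\xi)=\nabla_if(x)$ and $\E|\nabla_if(x,\xi)-\nabla_if(x)|^2\le\sigma_i^2$ for all $i$ and $x$.
\end{assumption}

\begin{assumption}[Response to Perturbations]\label{as:pert}
There are $\Gamma_l\ge0$ such that $\|\nabla_{(l)}f(x+\epsilon,\xi)-\nabla_{(l)}f(x,\xi)\|_1\le\Gamma_l\max_{l'}\|\epsilon_{(l')}\|_2$ for all $l,x,\epsilon,\xi$. We write $\Gamma=\sum_l\Gamma_l$.
\end{assumption}

Assumption~\ref{as:noise} is the noise model of \cite{cheng}. Condition \eqref{eq:cs} implies the other two with
\begin{equation}\label{eq:special}
L_i=L,\qquad K=0,\qquad \Gamma=L\sum_l\sqrt{d_l}.
\end{equation}
Assumption~\ref{as:pert} is not needed if all radii are zero. Define
\[
\Sigma_q=\sum_{l=1}^N\frac{\|\sigma_{(l)}\|_1}{\sqrt{q_l}},\qquad
\mathcal L_q=\sum_{l=1}^N\sum_{i\in\cI_l}\frac{L_i}{q_l^2},\qquad
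\bar\rho=\frac1T\sum_{t=1}^T\rho_t .
\]

\begin{theorem}\label{thm:main}
There are absolute constants $C_0,C\ge1$ such that the following holds under Assumptions~\ref{as:smooth}--\ref{as:pert}. Let $\eta>0$, let the integer $n$ satisfy $C_0\Lambda/\min_lq_l\le n\le T$, and set
\[
\alpha_l=\eta/q_l,\qquad m_l=\lceil q_ln/\Lambda\rceil,\qquad B_i=2L_i\alpha_l+52\sigma_i\sqrt{m_l}\quad(i\in\cI_l).
\]
Then, for every adaptive sampler with $p_{t,l}\ge q_l$, Algorithm~\ref{alg:main} satisfies
\begin{equation}\label{eq:main}
\RT\le C\Big[\frac{\Delta}{\eta T}+\eta\Lambda\Big(\frac{\mathcal L_q}{n}+Kn\Big)+\Sigma_q\sqrt{\frac\Lambda n}+\Lambda\Gamma\bar\rho\Big].
\end{equation}
\end{theorem}

Substituting \eqref{eq:special} gives the improvement of \eqref{eq:old}.

\begin{corollary}\label{cor:main}
Assume \eqref{eq:cs} and Assumption~\ref{as:noise}, and let $T\ge C_0\Lambda/\min_lq_l$. With $n=T$ and $\eta=\sqrt{\Delta/(\Lambda\mathcal L_q)}$,
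\[
\RT\le 2C\Big[\Sigma_q\sqrt{\frac\Lambda T}+\frac{\sqrt{\Delta\mathcal L_q\Lambda}}{T}+\Lambda\Gamma\bar\rho\Big].
\]
For $q_l=p_{\min}$ we have $\Sigma_q=\|\sigma\|_1/\sqrt{p_{\min}}$ and $\mathcal L_q=dL/p_{\min}^2$. If $\rho_t=\rho\,t^{-2/3}$ for any fixed $\rho$, then $\RT=\cO(\Sigma_q\sqrt{\ln T/T})$ as $T\to\infty$, with an absolute constant.
\end{corollary}

\begin{remark}
No convexity, bounded gradient, bounded domain or moment beyond the second is assumed. The proof is in Appendix~\ref{app:upper}.
\end{remark}

\section{Lower Bounds}
\subsection{Every Layer-Sparse Method}
A \emph{method with budget} $s\in(0,N]$ starts from $x_1=0$ and may be randomized. At iteration $t$ it chooses $S_t$ from its past observations, subject to $\E|S_t|\le s$ on every instance. For a fresh sample $\xi_t$, it observes $\nabla_{(l)}f(\cdot,\xi_t)$, $l\in S_t$, at two points of its choice. The second point may depend on the first answer. It then changes only the active layers. SL-SAM and \tool\ have this form when $\sum_lp_{t,l}\le s$.

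Choose $\mu>0$ so that the numbers
\[
q_l^*=\min\big\{1,(\|\sigma_{(l)}\|_1/\mu)^{2/3}\big\}
\]
sum to $s$, and put $\Sigma^*=\Sigma_{q^*}$. If all $q_l^*<1$, then $\Sigma^*=s^{-1/2}\big(\sum_l\|\sigma_{(l)}\|_1^{2/3}\big)^{3/2}$.

\begin{theorem}\label{thm:lower}
Fix the layers, $s$, and $L,\Delta,\sigma_i>0$. Consider instances that satisfy \eqref{eq:cs}, Assumption~\ref{as:noise} and $f(0)-\inf f\le\Delta$.
\begin{enumerate}
\item[(a)] There is $T_0$, depending only on these parameters, such that for $T\ge T_0$ every method with budget $s$ has $\RT\ge\frac1{46}\Sigma^*\sqrt{\ln T/T}$ on some instance.
\item[(b)] If the layers have equal size and $T\ge N/s$, every method with budget $s$ has $\RT\ge N\sqrt{2dL\Delta}/(4sT)$ on some noiseless instance.
\end{enumerate}
\end{theorem}

Part (a) and Corollary~\ref{cor:main} with $p_t=q=q^*$ show that the minimax rate is $\Theta(\Sigma^*\sqrt{\ln T/T})$. The floors $q=q^*/2$ give the same rate and leave half of the budget to a bandit. By part (b), for equal layer sizes and $p_{\min}$ of order $s/N$, the second term of Corollary~\ref{cor:main} is optimal up to a factor $\cO(\sqrt\Lambda)$.

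\subsection{SL-SAM with AdamW}
\begin{proposition}\label{prop:sl}
Run SL-SAM from $x_1=0$ with any sampler.
\begin{enumerate}
\item[(a)] For every $\rho>0$ there is a noiseless objective, bounded below and satisfying \eqref{eq:cs}, on which $\|\nabla f(x_t)\|_1=\rho L\sum_l\sqrt{d_l}$ for all $t$ and all AdamW parameters.
\item[(b)] If $0\le\eta\lambda\le1$, then for every $\rho\ge0$ there is a noiseless objective with initial gap $\Delta$, satisfying \eqref{eq:cs}, on which $\RT=\sqrt{d\Delta}\,\big(T\eta/\sqrt{\varepsilon_0}+1/(2L)\big)^{-1/2}$.
\end{enumerate}
\end{proposition}

Part (a) shows that \eqref{eq:old} requires a vanishing radius, a condition absent from the statement in \cite{cheng}. The error floor equals $\Gamma\rho$, which is the radius term of \eqref{eq:main} without its logarithm. The tuning of \cite{cheng} has $\eta/\sqrt{\varepsilon_0}=\cO(T^{-1/2})$, so part (b) gives $\RT=\Omega(\sqrt d\,T^{-1/4})$. A sharper analysis of that tuning therefore cannot give Corollary~\ref{cor:main}. The proofs for this section are in Appendix~\ref{app:lower}.

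\section{Extension: Coupled Objectives and Single-Step SAM}
\head{Coupled Objectives.} Assumption~\ref{as:smooth} holds in both of the following cases.
\begin{itemize}
\item If $\|\nabla f(x)-\nabla f(y)\|_1\le L_\infty\|x-y\|_\infty$, take $h_i\equiv\nabla_if(y)$. Then $L_i=0$ and $K=L_\infty$. This covers every objective with a Lipschitz gradient.
\item If $f\in C^2$ and $|\partial_i\partial_jf|\le L_{ij}$, let $h_i(v)$ be $\nabla_if$ evaluated at $y$ with $y_i$ replaced by $v$. Then $L_i=L_{ii}$ and $K=\sum_{i\ne j}L_{ij}$.
\end{itemize}

\begin{corollary}\label{cor:coupled}
Under Assumptions~\ref{as:smooth}--\ref{as:pert}, let $K>0$, $q_l=q$ and $qT\ge C_0\Lambda$. Put $\tilde\sigma=\|\sigma\|_1+\sqrt{\Delta\sum_iL_i/(qT)}$. For suitable $\eta$ and $n$,
\[
\RT=\cO\Big(\tilde\sigma\sqrt{\frac{\Lambda}{qT}}+\sqrt\Lambda\Big(\frac{K\Delta\tilde\sigma^2}{qT}\Big)^{1/4}+\Lambda\sqrt{\frac{K\Delta}{qT}}+\Lambda\Gamma\bar\rho\Big).
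\]
\end{corollary}
\begin{proof}
Minimizing \eqref{eq:main} over $\eta$ gives $\cO\big(\tilde\sigma\sqrt{\Lambda/(qn)}+\sqrt{\Lambda K\Delta n/T}+\Lambda\Gamma\bar\rho\big)$. Now take $n=\min\{T,\lceil\max\{\tilde\sigma\sqrt{T/(qK\Delta)},\,C_0\Lambda/q\}\rceil\}$.
\end{proof}

Take $q=1$ and zero radii. The first case recovers, up to logarithms, the bound $(L_\infty\Delta\|\sigma\|_1^2/T)^{1/4}+\sqrt{L_\infty\Delta/T}$ of \cite{tao}. The second case removes the diagonal of the Hessian from the coefficient of $T^{-1/4}$. We do not claim that the terms involving $K$ are optimal. For fixed $K>0$ and Lipschitz sample gradients, variance reduction is faster as $T\to\infty$.

\head{Single-Step SAM.} Following \cite{ji}, Cheng et al.\ also perturb each layer along its most recently stored gradient, which saves one backward pass. They give no convergence result for this variant. Our proof uses only the size of $\epsilon_t$, and $r_t$ need not be computed. This gives the following statement, however old the stored gradients are.

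\begin{corollary}
Theorem~\ref{thm:main} and Corollaries~\ref{cor:main} and~\ref{cor:coupled} remain valid if $\epsilon_t$ in \eqref{eq:sam} is replaced by any vector computed from the past and $S_t$ that satisfies $\max_l\|\epsilon_{t,(l)}\|_2\le\rho_t$.
\end{corollary}

\section{Conclusion}
Under the assumptions of SL-SAM, the optimal average $\ell_1$ gradient norm is of order $\Sigma^*\sqrt{\ln T/T}$. \tool\ attains it with the gradient evaluations of SL-SAM, and its guarantee extends to coupled objectives and stale perturbations. The method needs bounds on the problem constants, stores a stack for each coordinate, and has no weight decay. Our results concern optimization only. We have run no experiments and make no claim about generalization.

\begin{thebibliography}{99}
\bibitem{foret} P. Foret, A. Kleiner, H. Mobahi, and B. Neyshabur, ``Sharpness-aware minimization for efficiently improving generalization,'' in \emph{ICLR}, 2021.
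\bibitem{cheng} Y. Cheng, X. Yang, G. Wang, C. Huang, F. Ma, D. Yu, X. Cao, and L. Shen, ``Sparse layer sharpness-aware minimization for efficient fine-tuning,'' arXiv:2602.09395, 2026.
\bibitem{jiang} W. Jiang, S. Yang, W. Yang, and L. Zhang, ``Efficient sign-based optimization: Accelerating convergence via variance reduction,'' in \emph{NeurIPS}, 2024.
\bibitem{arjevani} Y. Arjevani, Y. Carmon, J. C. Duchi, D. J. Foster, N. Srebro, and B. Woodworth, ``Lower bounds for non-convex stochastic optimization,'' \emph{Math. Program.}, 2023.
\bibitem{li} H. Li, Y. Dong, and Z. Lin, ``On the $O(\sqrt d/K^{1/4})$ convergence rate of AdamW measured by $\ell_1$ norm,'' in \emph{NeurIPS}, 2025.
\bibitem{tao} H. Tao, D. Yu, and L. Zhang, ``When and why SignSGD outperforms SGD: A theoretical study based on $\ell_1$-norm lower bounds,'' arXiv:2605.06615, 2026.
\bibitem{andriushchenko} M. Andriushchenko and N. Flammarion, ``Towards understanding sharpness-aware minimization,'' in \emph{ICML}, 2022.
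\bibitem{sun} H. Sun et al., ``AdaSAM: Boosting sharpness-aware minimization with adaptive learning rate and momentum for training deep neural networks,'' \emph{Neural Networks}, 2024.
\bibitem{si} D. Si and C. Yun, ``Practical sharpness-aware minimization cannot converge all the way to optima,'' in \emph{NeurIPS}, 2023.
\bibitem{liu} R. Liu and B. Mozafari, ``Communication-efficient distributed learning for large batch optimization,'' in \emph{ICML}, 2022.
\bibitem{chewi} S. Chewi, S. Bubeck, and A. Salim, ``On the complexity of finding stationary points of smooth functions in one dimension,'' in \emph{ALT}, 2023.
\bibitem{zhou} H. Zhou and T. Suzuki, ``On the complexity of finding stationary points of $p$-th order H\"older smooth functions in one dimension,'' arXiv:2610.16295, 2026.
\bibitem{vakili} S. Vakili, S. Salgia, and Q. Zhao, ``Stochastic gradient descent on a tree: An adaptive and robust approach to stochastic convex optimization,'' arXiv:1901.05947, 2019.
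\bibitem{salgia} S. Salgia, Q. Zhao, and S. Vakili, ``Stochastic coordinate minimization with progressive precision for stochastic convex optimization,'' arXiv:2003.05482, 2020.
\bibitem{yu} Y. Yu, M. Banerjee, and Y. Ritov, ``The root finding problem revisited: Beyond the Robbins--Monro procedure,'' arXiv:2508.17591, 2025.
\bibitem{kesten} H. Kesten, ``Accelerated stochastic approximation,'' \emph{Ann. Math. Statist.}, 1958.
\bibitem{rprop} M. Riedmiller and H. Braun, ``A direct adaptive method for faster backpropagation learning: The RPROP algorithm,'' in \emph{IEEE ICNN}, 1993.
\bibitem{feige} U. Feige, P. Raghavan, D. Peleg, and E. Upfal, ``Computing with noisy information,'' \emph{SIAM J. Comput.}, 1994.
\bibitem{karp} R. M. Karp and R. Kleinberg, ``Noisy binary search and its applications,'' in \emph{SODA}, 2007.
\bibitem{luby} M. Luby, A. Sinclair, and D. Zuckerman, ``Optimal speedup of Las Vegas algorithms,'' \emph{Inform. Process. Lett.}, 1993.
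\bibitem{foster} D. J. Foster, A. Sekhari, O. Shamir, N. Srebro, K. Sridharan, and B. Woodworth, ``The complexity of making the gradient small in stochastic convex optimization,'' in \emph{COLT}, 2019.
\bibitem{ji} J. Ji et al., ``A single-step, sharpness-aware minimization is all you need to achieve efficient and accurate sparse training,'' in \emph{NeurIPS}, 2024.
\bibitem{chow} Y. S. Chow, ``A martingale inequality and the law of large numbers,'' \emph{Proc. Amer. Math. Soc.}, 1960.
\bibitem{cover} T. M. Cover and J. A. Thomas, \emph{Elements of Information Theory}, 2nd ed. Wiley, 2006.
\end{thebibliography}

\appendices
\section{Detailed Proof of Theorem~\ref{thm:main}}\label{app:upper}
We first analyze one copy of Algorithm~\ref{alg:sweep}. In this appendix $\cO(\cdot)$ hides absolute constants only, and $a^\pm=\max\{\pm a,0\}$.

\head{The scalar setting.} Let $h=\varphi'$ be $L$-Lipschitz on $\R$. The routine starts from a fixed point $u_0$ and queries $u_0,u_1,\dots,u_\nu$, where $\nu\le T$ is random. Each round $e<\nu$ returns
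\[
h(u_e)+\zeta_e+c_e .
\]
Round $\nu$ is interrupted and returns nothing. The errors $c_e$ are arbitrary and may depend on $\zeta_e$.

Let $\mathcal G_e$ be the history at the start of round $e$. It determines $u_e$, the current patience and the event $\{e\le\nu\}$. The noise $\zeta_e$ is defined for all $e\le\nu$, is zero afterwards, is $\mathcal G_{e+1}$-measurable, and satisfies $\E[\zeta_e\mid\mathcal G_e]=0$ and $\E[\zeta_e^2\mid\mathcal G_e]\le\sigma^2$. Whether a probe starts is determined before its fresh variables $U,\theta$ are drawn. We assume
\[
B>0,\qquad B\ge\max\{2L\alpha,\,52\sigma\sqrt m\},\qquad m\le T,
\]
and we measure all errors by
\[
W=B\Lambda+\frac Bm\E\nu+\Lambda\,\E\sum_{e<\nu}|c_e|+|h(u_0)|+\E|h(u_\nu)| .
\]

\head{Notation for tests.} Rounds $1,\dots,\nu$ are partitioned into tests $j=1,\dots,J$, and the last test is interrupted. If $\nu=0$, all sums over tests are empty. Test $j$ has point $\hat u_j$, depth $k_j$, direction $\omega_j$, step $\alpha_j=\alpha2^{-k_j}$ and length $\tau_j$. If it is a probe, its patience is $\theta_j$. Let $z_j$ be the value of $z$ when it starts, and set $z_{J+1}=u_\nu$. Put
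\[
H_j=\omega_jh(\hat u_j),
\]
so that $H_j>0$ means that the routine is moving uphill. Let $\cP$ be the set of probes. Let $\cE$ consist of the reversals, the releases and the last test. Every test outside $\cE$ is an advance.

The routine maintains
\begin{equation}\label{eq:inv}
\omega(z-a_k)\ge0\ \text{ if }k\ge1,\qquad \omega(a_{k-1}-z)\ge0\ \text{ if }k\ge2 .
\end{equation}
To see this, suppose that \eqref{eq:inv} holds before a test. The rule that chooses between a check and a probe ensures that the test point also satisfies it, as does the new $z$ after an advance. A reversal therefore establishes \eqref{eq:inv} at depth $k+1$. A release restores an earlier stack together with a point that was tested under that stack. In particular, test $j$ moves $z$ in direction $\omega_j$ by at most $\alpha_j$. Consecutive queries differ by at most $2\alpha$, and $|u_e-u_0|\le e\alpha$.

\head{Deviation bounds.} Let $Y_j(\tau)$ be the sum of $\zeta_e$ over the first $\min\{\tau,\tau_j\}$ rounds of test $j$, and let $M_j=\max_\tau|Y_j(\tau)|$. Let $C_j$ be the sum of $|c_e|$ over its answered rounds, and put $D_j=M_j+C_j$. Every partial sum formed in the test satisfies
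\begin{equation}\label{eq:dev}
|A_j(\tau)-\tau H_j|\le D_j .
\end{equation}
Let $\mathcal H_j$ be the history at the start of the first round of test $j$. It includes $\hat u_j$ and $\theta_j$. Given $\mathcal H_j$, the process $Y_j$ is a martingale. Doob's $L^2$ inequality gives
\begin{equation}\label{eq:doob}
\E[M_j^2\mid\mathcal H_j]\le4\sigma^2\,\E[\tau_j\mid\mathcal H_j].
\end{equation}
For $a>0$ and an integer $\ell\ge1$, the H\'ajek--R\'enyi--Chow inequality \cite{chow} gives
\begin{equation}\label{eq:chow}
\Prob\big(\exists\tau\ge\ell:\ |Y_j(\tau)|\ge a\tau\ \big|\ \mathcal H_j\big)\le\frac{\sigma^2}{a^2}\Big(\frac1\ell+\sum_{\tau>\ell}\frac1{\tau^2}\Big)\le\frac{2\sigma^2}{a^2\ell}.
\end{equation}
Put $X_j=M_j^2/B+C_j$. We have $M_j\le B/4+M_j^2/B$, $\sum_j\tau_j=\nu$ and $4\sigma^2/B\le B/m$. Together with \eqref{eq:doob}, these give
\begin{equation}\label{eq:X}
D_j\le B/4+X_j,\qquad \E\sum_jX_j\le W .
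\end{equation}

\begin{lemma}[Number of Turns]\label{lem:count}
$B\,\E|\cE|=\cO(W)$.
\end{lemma}
\begin{proof}
Call test $j$ \emph{faulty} if $D_j\ge B/2$, and let $F$ be the number of faulty tests. By \eqref{eq:X}, $BF\le4\sum_jX_j$, so $B\,\E F\le4W$. By \eqref{eq:dev}, a reversal that is not faulty has $H_j>B/(2T)$, and a release that is not faulty has $H_j<0$.

Pair a release at depth $k$ with the reversal that pushed $a_{k-1}$. That reversal took place at depth $k-2$, so the two tests have the same point and direction, and hence the same value of $H$. One of them must be faulty. An entry is popped only once, so the pairs are disjoint, and there are at most $F$ releases.

Let $(a_1,\dots,a_k)$ be the final stack and let $k_0=\lceil2\log_2T\rceil+1$. After $a_i$ was pushed, the depth stayed at least $i$, so $|a_{i+1}-a_i|\le T\alpha2^{-i}$. For $k_0\le i<k$ this gives $|h(a_{i+1})-h(a_i)|\le B/T$. The reversals that pushed these two entries have opposite directions. If neither were faulty, the difference would exceed $B/T$. Grouping the entries into disjoint consecutive pairs gives $k\le k_0+2F$.

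The number of reversals is $k$ plus twice the number of releases. Hence $|\cE|\le k_0+5F+1$, and $k_0=\cO(\Lambda)$.
\end{proof}

\begin{lemma}[Slopes at Turns]\label{lem:exc}
$\E\sum_{j\in\cE}(B+D_j+|H_j|)=\cO(W)$.
\end{lemma}
\begin{proof}
Lemma~\ref{lem:count} and \eqref{eq:X} bound the terms $B+D_j$. It remains to bound $|H_j|$.

For $j\ge2$, the sum of the answers in test $j-1$, multiplied by $\omega_j$, is at most $B$. Indeed, after an advance it is less than $B\sqrt{\tau_{j-1}/m}\le B$, and after a release or a reversal it is at most $-B$. Thus $\omega_jh(\hat u_{j-1})\le B+D_{j-1}$ by \eqref{eq:dev}. Since $|\hat u_j-\hat u_{j-1}|\le2\alpha$,
\[
H_j\le2B+D_{j-1}.
\]
This also holds for $j=1$ if we set $D_0=|h(u_0)|$. A reversal has $H_j\ge-D_j$ by \eqref{eq:dev}, and therefore $|H_j|\le2B+D_{j-1}+D_j$. By \eqref{eq:X}, the sum of $|H_j|$ over reversals is at most $3B|\cE|+2\sum_jX_j+|h(u_0)|$. The pairing in Lemma~\ref{lem:count} shows that the sum over releases is no larger. Finally, $|H_J|=|h(u_\nu)|$. Taking expectations proves the claim.
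\end{proof}

\begin{lemma}[Cost of Repeated Queries]\label{lem:dur}
$\E\sum_j|H_j|\tau_j\le32\,\E\sum_{j\in\cP}|H_j|+\cO(W)$.
\end{lemma}
\begin{proof}
First let $j\in\cE$. The test did not stop in its first $\tau_j-1$ rounds. If it is a check, or a probe with $\tau_j>\theta_j$, this implies $|A_j(\tau_j-1)|<B$, where $A_j(0)=0$. By \eqref{eq:dev}, in all cases
\begin{equation}\label{eq:d1}
|H_j|\tau_j\le|H_j|+B+D_j+|H_j|\theta_j\mathbf 1\{j\in\cP\}.
\end{equation}

Next let $j$ be an advance with $\tau_j\ge4\theta_j$. Write $b(\tau)=B\sqrt{\tau/m}$ and $\ell=\lfloor\tau_j/4\rfloor$. Then $\ell\ge\theta_j$ and $4\le\tau_j/\ell\le8$. The test continued at $\ell$ and advanced at $\tau_j$, so $A_j(\ell)\ge b(\ell)$ and $A_j(\tau_j)<b(\tau_j)$. Hence
\[
2b(\tau_j)-8D_j\le\frac{\tau_j}{\ell}\big(b(\ell)-D_j\big)\le\tau_jH_j\le b(\tau_j)+D_j .
\]
It follows that $b(\tau_j)\le9D_j$ and $|H_j|\tau_j\le10D_j$. If $C_j\ge M_j$, then $|H_j|\tau_j\le20C_j$. Otherwise $b(\tau_j)\le18M_j$, which means $\tau_j\le324mM_j^2/B^2$. Including the case $\tau_j<4\theta_j$, every advance satisfies
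\begin{equation}\label{eq:d2}
|H_j|\tau_j\le4|H_j|\theta_j+20C_j+\frac{324m}{B^2}|H_j|M_j^2 .
\end{equation}

Let $R=\E\sum_j|H_j|\tau_j$, which is finite because the queries lie in a bounded interval. The patience of a probe is independent of its point and of the past, and
\[
\E\theta=\sum_{\tau=1}^mG(\tau)\le1+\frac{\ln m}{\Lambda}+2\le4 .
\]
Since $H_j$ is $\mathcal H_j$-measurable, \eqref{eq:doob} bounds the expected sum of the last term of \eqref{eq:d2} by $1296\,m\sigma^2R/B^2\le R/2$. Summing \eqref{eq:d1} and \eqref{eq:d2} and using Lemma~\ref{lem:exc} gives $R\le R/2+16\,\E\sum_{j\in\cP}|H_j|+\cO(W)$.
\end{proof}

\begin{lemma}[Uphill Motion]\label{lem:up}
$\E\sum_{j\in\cP}H_j^+=\cO(W)$.
\end{lemma}
\begin{proof}
Probes with $H_j\le2B/m$ contribute at most $2B\,\E\nu/m\le2W$. For the others, define
\[
Q_j=(B+|H_j|)\mathbf 1\{j\in\cE\}+4\Lambda C_j .
\]
By Lemma~\ref{lem:exc}, $\E\sum_jQ_j=\cO(W)$. Condition on the past and on the point of probe $j$, but not on its patience, and suppose that $H:=H_j>2B/m$. It suffices to show that the conditional mean of $Q_j$ is at least $H/6$.

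Let $\ell=\lceil4B^2/(mH^2)\rceil\le m$. For $\tau\ge\ell$ we have $B\sqrt{\tau/m}\le\tau H/2$. With $a=H/4$, the right side of \eqref{eq:chow} is at most $8m\sigma^2/B^2\le1/2$. So with probability at least $G(\ell)/2$, we have both $\theta_j\ge\ell$ and $|Y_j(\tau)|<\tau H/4$ for all $\tau\ge\ell$. On this event, either $j\in\cE$ or the probe advances at some $\tau_j\ge\ell$. In the second case
\[
\tfrac34\tau_jH-C_j\le A_j(\tau_j)<\tfrac12\tau_jH,
\]
so $C_j\ge\ell H/4$. The conditional mean of $Q_j$ is therefore at least
\[
\tfrac12G(\ell)\min\{B+H,\ \Lambda\ell H\}.
\]
If $\ell=1$, this is at least $H/2$. If $\ell\ge2$, then $\ell\le8B^2/(mH^2)$, and \eqref{eq:G} gives $G(\ell)B\ge B/\sqrt{\ell m}\ge H/3$ and $G(\ell)\Lambda\ell H\ge H$. In both cases the mean is at least $H/6$.
\end{proof}

Let $I_j$ be the interval between $z_j$ and $z_{j+1}$, and define $P_j^\pm=\alpha_j^{-1}\int_{I_j}(\omega_jh(v))^\pm\,dv$.

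\begin{lemma}[Downhill Motion]\label{lem:down}
On every sample path, $\sum_jP_j^-\le\frac2\alpha\big(\varphi(u_0)-\varphi(u_\nu)\big)+4\sum_jP_j^+$.
\end{lemma}
\begin{proof}
Test $j$ traverses $I_j$ in direction $\omega_j$, so $\varphi(u_0)-\varphi(u_\nu)=\sum_j\alpha_j(P_j^--P_j^+)$. We have $\alpha_j\le\alpha$ always, and $\alpha_j\ge\alpha/2$ at depths $0$ and $1$. Hence
\begin{equation}\label{eq:shallow}
\sum_{j:\,k_j\le1}P_j^-\le\frac2\alpha\sum_j\alpha_jP_j^-\le\frac2\alpha\big(\varphi(u_0)-\varphi(u_\nu)\big)+2\sum_jP_j^+ .
\end{equation}

For the deeper tests, fix $v\notin\{z_1,\dots,z_{J+1}\}$, and say that test $j$ \emph{crosses} $v$ if $v\in I_j$. Consecutive crossings have opposite directions. Suppose that test $j$ crosses $v$ at depth $k\ge2$. By \eqref{eq:inv}, $v$ lies strictly between the current entries $a_{k-1}$ and $a_k$. It was therefore crossed between the times at which these entries were pushed. Since $a_{k-1}$ was pushed, the depth has stayed at least $k-1$. Thus the last crossing $j'$ before $j$ exists and satisfies $\omega_{j'}=-\omega_j$ and $\alpha_{j'}\le2\alpha_j$. Consequently
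\[
\alpha_j^{-1}(\omega_jh(v))^-\le2\alpha_{j'}^{-1}(\omega_{j'}h(v))^+ .
\]
For fixed $v$, the map $j\mapsto j'$ is injective. Summing over $j$ and integrating over $v$ gives $\sum_{j:\,k_j\ge2}P_j^-\le2\sum_jP_j^+$. Adding \eqref{eq:shallow} proves the claim.
\end{proof}

\begin{lemma}[Scalar Bound]\label{lem:scalar}
There is an absolute constant $c_*\ge1$ such that
\[
\E\sum_{e=0}^{\nu}|h(u_e)|\le\frac{64}{\alpha}\E\big[\varphi(u_0)-\varphi(u_\nu)\big]+c_*W .
\]
\end{lemma}
\begin{proof}
For a probe, let $\bar P_j^\pm$ be the average of $(\omega_jh)^\pm$ over the interval between $z_j$ and $z_j+\omega_j\alpha_j$. The point $\hat u_j$ is uniform on that interval, so $\E\sum_{j\in\cP}H_j^\pm=\E\sum_{j\in\cP}\bar P_j^\pm$. For an advance, $\bar P_j^\pm=P_j^\pm$. For $j\in\cE$, both $P_j^\pm$ and, when defined, $\bar P_j^\pm$ are at most $|H_j|+L\alpha\le|H_j|+B$. Lemma~\ref{lem:exc} now gives
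\[
\Big|\E\sum_{j\in\cP}H_j^\pm-\E\sum_jP_j^\pm\Big|=\cO(W).
\]
With Lemma~\ref{lem:up}, this yields $\E\sum_jP_j^+=\cO(W)$. With Lemma~\ref{lem:down}, it then yields
\[
\E\sum_{j\in\cP}|H_j|\le\frac2\alpha\E\big[\varphi(u_0)-\varphi(u_\nu)\big]+\cO(W).
\]
Since $\sum_{e=0}^\nu|h(u_e)|=|h(u_0)|+\sum_j|H_j|\tau_j$, Lemma~\ref{lem:dur} completes the proof.
\end{proof}

\head{Proof of Theorem~\ref{thm:main}}
\begin{proof}
Take $C_0=8c_*$. Fix a phase, condition on the history before it, and relabel its iterations $1,\dots,n'$, where $n\le n'<2n$. Let $h_i=\varphi_i'$ be the functions of Assumption~\ref{as:smooth} for $y=x_1$, the first point of the phase. Write $Z_{t,l}=\mathbf 1\{l\in S_t\}$.

\emph{Reduction to the scalar setting.} Fix $i\in\cI_l$, and let $\nu$ be the number of rounds that layer $l$ completes in the phase. Then $u_0=x_{1,i}$, $u_\nu=x_{n'+1,i}$, and $x_{t,i}=u_e$ throughout round $e$. Let $w_t$ be the weight used at iteration $t$, with $w_t=0$ if $l\notin S_t$. Put $\bar w_t=q_lZ_{t,l}/p_{t,l}$. Then $w_t\le\bar w_t\le1$, and $\bar w_t$ has mean $q_l$ given the past. The answer in a completed round is $h_i(u_e)+\zeta_e+c_e$, where
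\begin{align*}
\zeta_e&=\sum_{t\in\text{round }e}w_t\big(r_{t,i}-\nabla_if(x_t)\big),\\
c_e&=\sum_{t\in\text{round }e}w_t\big(\nabla_if(x_t)-h_i(x_{t,i})+g_{t,i}-r_{t,i}\big).
\end{align*}
The same formula defines $\zeta_\nu$ for the interrupted round, which may be empty. Rounds start after stopping times. The round containing $t$ and the weight $w_t$ are determined before $\xi_t$ is drawn, and $\sum w_t^2\le1$ within a round. Optional stopping therefore shows that $\zeta_e$ has conditional mean zero and conditional variance at most $\sigma_i^2$. So Lemma~\ref{lem:scalar} applies with $(L,\sigma,\alpha,B,m)=(L_i,\sigma_i,\alpha_l,B_i,m_l)$.

Define
\[
V_i=\sum_{t=1}^{n'}\E|h_i(x_{t,i})|,\qquad
\beta_i=\sum_{t=1}^{n'}\E\Big[|\nabla_if(x_t)-h_i(x_{t,i})|+\frac{Z_{t,l}}{p_{t,l}}|g_{t,i}-r_{t,i}|\Big].
\]
The weights $\bar w_t$ total at most $2$ in any round, and at least $1$ in a completed round. Thus
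\begin{equation}\label{eq:clock}
q_lV_i=\E\sum_t\bar w_t|h_i(x_{t,i})|\le2\,\E\sum_{e=0}^\nu|h_i(u_e)|,\qquad
\E\nu\le q_ln'\le2m_l\Lambda,\qquad
\E\sum_{e<\nu}|c_e|\le q_l\beta_i .
\end{equation}

\emph{The endpoint terms of $W$.} Let $n_0=\lceil8c_*/q_l\rceil\le n$. In a fixed window of $n_0$ iterations, the number of completed rounds is at most $1+\sum\bar w_t$, whose mean is at most $8c_*+2$. Each completion changes $h_i(x_{t,i})$ by at most $2L_i\alpha_l\le B_i$. Compare $u_0$ with the first $n_0$ iterates of the phase and $u_\nu$ with the last $n_0$. Averaging over each window gives
\begin{equation}\label{eq:ends}
|h_i(u_0)|+\E|h_i(u_\nu)|\le\frac{2V_i}{n_0}+\cO(B_i)\le\frac{q_lV_i}{4c_*}+\cO(B_i).
\end{equation}
Combine \eqref{eq:clock}, \eqref{eq:ends} and Lemma~\ref{lem:scalar}, and move the resulting term $q_lV_i/2$ to the left. Since $\alpha_lq_l=\eta$,
\begin{equation}\label{eq:coord}
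V_i\le\frac{256}{\eta}\E\big[\varphi_i(x_{1,i})-\varphi_i(x_{n'+1,i})\big]+\cO\Big(\frac{B_i\Lambda}{q_l}+\Lambda\beta_i\Big).
\end{equation}
Because $q_ln\ge\Lambda$, we have $m_l\le2q_ln/\Lambda$, and so
\begin{equation}\label{eq:Bsum}
\sum_l\sum_{i\in\cI_l}\frac{B_i\Lambda}{q_l}=\cO\big(\eta\Lambda\mathcal L_q+\Sigma_q\sqrt{n\Lambda}\big).
\end{equation}

\emph{Distance travelled.} Let $\varrho=\max_{t\le n'+1}\|x_t-x_1\|_\infty$ and $\underline q=\min_lq_l$. From $|u_e-u_0|\le e\alpha_l$ and $\nu\le\sum_t\bar w_t$ we get $\varrho\le\eta\max_l\sum_tZ_{t,l}/p_{t,l}$. Given the past, the mean of $\exp(\underline qZ_{t,l}/p_{t,l})$ is
\[
1+p_{t,l}\big(\exp(\underline q/p_{t,l})-1\big)\le1+2\underline q .
\]
Also $\underline qn'\ge\max\{1,\ln N\}$. Markov's inequality and a union bound give, for $v\ge0$,
\[
\Prob\big(\varrho>(3+v)\eta n'\big)\le N\exp\big(-(1+v)\underline qn'\big)\le\exp(-v).
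\]
Hence $\E\varrho^2=\cO(\eta^2n^2)$. Assumptions~\ref{as:smooth} and~\ref{as:pert} then give
\begin{equation}\label{eq:beta}
\sum_i\beta_i\le Kn'\,\E\varrho+\Gamma\sum_{t=1}^{n'}\rho_t\le\cO(K\eta n^2)+\Gamma\sum_{t=1}^{n'}\rho_t .
\end{equation}
Integrating Assumption~\ref{as:smooth} along the segment from $x_1$ to $x_{n'+1}$ gives
\begin{equation}\label{eq:model}
\sum_i\big[\varphi_i(x_{1,i})-\varphi_i(x_{n'+1,i})\big]\le f(x_1)-f(x_{n'+1})+\frac K2\varrho^2 .
\end{equation}

\emph{Summation.} We have $\sum_t\E\|\nabla f(x_t)\|_1\le\sum_i(V_i+\beta_i)$. By \eqref{eq:coord}--\eqref{eq:model},
\[
\sum_{t=1}^{n'}\E\|\nabla f(x_t)\|_1\le\frac{256}{\eta}\E\big[f(x_1)-f(x_{n'+1})\big]
+\cO\Big(\eta\Lambda(\mathcal L_q+Kn^2)+\Sigma_q\sqrt{n\Lambda}+\Lambda\Gamma\sum_{t=1}^{n'}\rho_t\Big).
\]
Remove the conditioning and sum over the at most $T/n$ phases. The objective differences telescope to at most $\Delta$. Dividing by $T$ proves \eqref{eq:main}.
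\end{proof}

\section{Detailed Proofs of the Lower Bounds}\label{app:lower}
\head{Proof of Theorem~\ref{thm:lower}}
\begin{proof}
(a) \emph{The instances.} Let $M=\lceil T^{1/4}\rceil$ and $\delta_l=\sqrt{\ln M/(32q_l^*T)}$. Take $T$ large enough that $M\ge16$ and all $\delta_l\le1$. Draw indices $\iota_1,\dots,\iota_d$ independently and uniformly from $\{0,\dots,M-1\}$. They define an instance as follows.

A sample $\xi$ consists of independent coins $\xi_{i,k}\in\{-\sigma_i,\sigma_i\}$ for $1\le i\le d$ and $0\le k\le M$. For $i\in\cI_l$, the coin $\xi_{i,k}$ has mean $-\delta_l\sigma_i$ if $k\le\iota_i$, and mean $\delta_l\sigma_i$ otherwise. Put $\gamma_i=2\sigma_i/L$. Let $\nabla_if(x,\xi)$ be the function of $x_i$ that interpolates linearly between the values $\xi_{i,k}$ at the knots $k\gamma_i$, extended by constants outside $[0,M\gamma_i]$. Let $f(\cdot,\xi)$ be the sum of the primitives that vanish at zero.

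Condition \eqref{eq:cs} and Assumption~\ref{as:noise} hold by construction. We have $|\nabla_if(x)|=\delta_l\sigma_i$ unless $x_i$ lies in the cell $(\iota_i\gamma_i,(\iota_i+1)\gamma_i)$. Moreover,
\[
f(0)-\inf f\le\sum_l\sum_{i\in\cI_l}M\gamma_i\delta_l\sigma_i .
\]
This is of order $T^{-1/4}\sqrt{\ln T}$, so it is at most $\Delta$ for large $T$.

\emph{Information about one index.} Let $\bar q_l=T^{-1}\sum_t\Prob(l\in S_t)$, where the probability includes the draw of the instance. Then $\sum_l\bar q_l\le s$. One query depends on at most two coins of each active coordinate. Let the transcript $\mathcal T$ contain the internal randomness of the method and all coins on which its queries depend. An iteration with $l\in S_t$ adds at most four coins of a coordinate $i\in\cI_l$, and other iterations add none.

Fix all indices other than $\iota_i$. As a reference law, run the same method with the coins of coordinate $i$ made fair. This law does not depend on $\iota_i$. The Kullback--Leibler divergence of one true coin from a fair coin is at most their $\chi^2$ divergence, which is $\delta_l^2$. Mutual information is at most the average divergence from any reference law. The independence of the indices and the chain rule therefore give
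\[
I(\iota_i;\mathcal T)\le I\big(\iota_i;\mathcal T\mid(\iota_{i'})_{i'\ne i}\big)\le4\delta_l^2\,\bar q_lT .
\]
If $\bar q_l\le2q_l^*$, this is at most $\frac14\ln M$. By Fano's inequality \cite{cover}, any function of $\mathcal T$ equals $\iota_i$ with probability at most $(I(\iota_i;\mathcal T)+\ln2)/\ln M\le1/2$. Applying this to the cell containing $x_{t,i}$ gives
\begin{equation}\label{eq:fano}
\E|\nabla_if(x_t)|\ge\tfrac12\delta_l\sigma_i\qquad\text{for all }t\le T\text{ and }i\in\cI_l,\text{ whenever }\bar q_l\le2q_l^* .
\end{equation}

\emph{The layer budget.} By the definition of $q^*$, we have $\|\sigma_{(l)}\|_1/\sqrt{q_l^*}\ge\mu q_l^*$, with equality if $q_l^*<1$. Hence $\Sigma^*\ge\mu s$. The layers with $\bar q_l>2q_l^*$ have $q_l^*<1$, and their $q_l^*$ sum to at most $s/2$. They contribute at most $\mu s/2\le\Sigma^*/2$ to $\Sigma^*$. Summing \eqref{eq:fano} over the remaining layers shows that the mean of $\RT$ over the instances is at least
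\[
\frac{\Sigma^*}{4}\sqrt{\frac{\ln M}{32T}}\ge\frac{\Sigma^*}{46}\sqrt{\frac{\ln T}{T}} .
\]
Some instance attains at least this mean.

(b) Take $f(x)=\frac L2\sum_i\big(x_i-\sqrt{2\Delta/(dL)}\big)^2$. Then $f(0)-\inf f=\Delta$, and $\|\nabla f(0)\|_1=\sqrt{2dL\Delta}$ is shared equally among the layers. For $t\le\lceil N/(2s)\rceil$, the expected number of layers activated before iteration $t$ is at most $(t-1)s\le N/2$. The other layers have not moved, so $\E\|\nabla f(x_t)\|_1\ge\frac12\sqrt{2dL\Delta}$. Summing over these $t$ proves the claim.
\end{proof}

\head{Proof of Proposition~\ref{prop:sl}}
\begin{proof}
(a) For $i\in\cI_l$, let $\nabla_if(x)=L(\rho/\sqrt{d_l}-|x_i|)^+$. The objective is bounded and satisfies \eqref{eq:cs}. At $x_t=0$, the perturbation in \eqref{eq:sam} equals $\rho/\sqrt{d_l}$ in every coordinate of an active layer $l$, so $g_{t,(l)}=0$. By induction, \eqref{eq:adamw} keeps $m_t=0$ and $x_t=0$. Finally, $\|\nabla f(0)\|_1=\rho L\sum_l\sqrt{d_l}$.

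(b) Define $a>0$ by $da^2\big(T\eta/\sqrt{\varepsilon_0}+1/(2L)\big)=\Delta$, and put $D=T\eta a/\sqrt{\varepsilon_0}$. Let
\[
\nabla_if(x)=-\big(a-L(x_i-D)^+\big)^+ .
\]
This satisfies \eqref{eq:cs}, and the initial gap is $d(aD+a^2/(2L))=\Delta$. All partial derivatives have magnitude at most $a$, so $|m_{t,i}|\le a$. By \eqref{eq:adamw}, $|x_{t+1,i}|\le|x_{t,i}|+\eta a/\sqrt{\varepsilon_0}$. Hence $x_{t,i}\le D$ and $\|\nabla f(x_t)\|_1=da$ for all $t\le T$, which is the stated value.
\end{proof}

\end{document}
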